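# Safe Online Convex Optimization with Unknown Noise Laws: The Prices of Smoothness and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe online convex optimization (SOCO) when the unknown linear constraints are observed through i.i.d. noise whose law is also unknown, and ask which property of this law determines the regret. Existing bounds depend on its tails. We show that the decisive property is its smoothness. Suppose that translating the law by $v$ moves it by order $v^a$ in squared Hellinger distance. Among algorithms that are safe under every law, the optimal regret is then $\tilde\Theta(\sqrt T+T^{a/(1+a)})$. Thus Pareto noise costs $\sqrt T$, even with infinite mean, whereas Gaussian noise costs $T^{2/3}$. One algorithm, given no noise parameter, attains this rate whenever the law is regular outside a bounded interval. Without this regularity, we prove that the minimax regret under a $p$-th moment bound is $\tilde\Theta(\sqrt T+T^{\beta})$, where $\beta=\frac{a(3p+2)}{3(ap+a+p)}$. The same algorithm attains this rate.

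## Introduction

In online convex optimization, a player picks an action $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$, and an adversary answers with a convex loss $c_t$. Performance over $T$ rounds is measured by the regret

$$R(T)=\sum_{t=1}^T c_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T c_t(x).$$

When $\mathcal X$ is known, online gradient descent (OGD) guarantees $R(T)=O(\sqrt T)$ (Zinkevich 2003).

In SOCO, the set $\mathcal X$ is described by unknown linear inequalities. The player sees noisy values of these constraints and must never violate them. Chaudhary and Kalathil (2022) obtain $\tilde O(T^{2/3})$ regret under sub-Gaussian noise. Yang et al. (2025) require only a moment of order $1+\epsilon$ and obtain $\tilde O(T^{c_\epsilon})$, where $c_\epsilon=(1+\epsilon)/(1+2\epsilon)\ge 2/3$. Their algorithms must be given $\epsilon$ and a moment bound.

These results rank noise laws by their tails. However, the model also provides a baseline action whose constraint values are known exactly. Playing it reveals a sample of the noise itself, so the player can calibrate its observations at the cost of some regret. This raises a question: *for a player who is told nothing about the noise, which laws are expensive?*

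We answer it with matching upper and lower bounds. Some examples follow, with logarithmic factors omitted.

| i.i.d. noise | Yang et al. (2025), moments known | This paper, nothing known (tight) |
|---|---|---|
| Gaussian | $T^{2/3}$ | $T^{2/3}$ |
| Student, finite $(1+\epsilon)$-th moment | $T^{c_\epsilon}$ | $T^{2/3}$ |
| Centered Pareto, finite $(1+\epsilon)$-th moment | $T^{c_\epsilon}$ | $T^{1/2}$ |
| Worst law with $a=1$ and bounded variance | $T^{2/3}$ | $T^{8/15}$ |

Our algorithm learns the *shape* of the noise law from the rounds spent running OGD, and pays for calibration only to learn its *position*. A rough shape is easier to locate than a smooth one. Tails matter because they give the law room to scatter its rough features too thinly to be learned.

## Related Work

### Optimization with Safety Constraints

The closest works are Chaudhary and Kalathil (2022) and Yang et al. (2025). Both explore near the baseline and then run OGD on a conservative set, and we repeat these two steps in stages. Hutchinson, Chen, and Alizadeh (2025) achieve $\tilde O(d\sqrt T)$ regret when a sub-Gaussian parameter is known and the adversary does not see the current action. Their algorithm need not be safe under other laws, so our Gaussian lower bound does not conflict with their result.

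Our lower bounds hide a bias behind a rare outlier, as in Bahadur and Savage (1956). They count the information gathered before the first action that is unsafe in an alternative model, a device also used by Saligrama (2026).

### Learning with Unknown Noise Laws

It is classical that singularities of a density accelerate location estimation (Ibragimov and Has'minskii 1981). Stone (1975) estimates the score by kernel smoothing. Gupta, Lee, and Price (2023) give a finite-sample version in terms of smoothed Fisher information, a quantity we borrow. Their score estimate has sharp constants but uses more than $r^{-6}$ samples at bandwidth $r$, which is too many for our purpose.

Compton and Valiant (2025) show that Hellinger rates are adaptively attainable for certain symmetric log-concave mixtures, and that randomly placed fine features obstruct adaptation in general. Our minimax lower bound also uses randomly placed features. The test function (3) comes from robust Hellinger testing (Baraud and Birgé 2018). Confidence sets based on sign symmetry appear in Csáji, Campi, and Weyer (2015).

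## Preliminaries

### Notations

We write $\theta_i$ for the $i$-th column of $\theta$, $x(j)$ for the $j$-th entry of $x$, and $e_j$ for the $j$-th basis vector. For functions, $\|\cdot\|$ and $\|\cdot\|_W$ are the norms of $L^2(\mathbb R)$ and $L^2(W)$. The variable $Z$ is standard normal, and $\phi_r$ is the density of $rZ$. A number is *dyadic* if it is an integer power of two.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use three standard facts. The function $H^2$ is jointly convex. Total variation is at most $H$. Translating a density of Fisher information $I$ by $v$ gives $H^2\le Iv^2/4$.

### Problem Setting

The safe set is $\mathcal X=\{x:\theta^\top x\le b\}$, where $\theta\in\mathbb R^{d\times m}$ is unknown. After playing $x_t$, the player receives $\nabla c_t(x_t)$ and $y_t=\theta^\top x_t+\omega_t$. The adversary may choose $c_t$ after seeing $x_t$.

As in Yang et al. (2025), the player knows $b$, a baseline $x^s$, and its values $\theta^\top x^s<b$. By translating and rescaling, we may take $x^s=0$ and $b=\mathbf 1$, and state their boundedness assumptions as follows.

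**Assumption 1.** *The losses are convex, with gradients of norm at most $1$. The set $\mathcal X$ and all actions lie in the unit ball. Moreover, $\|\theta_i\|\le\kappa$ for all $i$, where $\kappa\ge1$ is known.*

**Assumption 2.** *The vectors $\omega_t$ have a common law, and $\omega_t$ is independent of $x_t$ and all earlier rounds. The law of $\omega_t(i)$ is denoted by $P_i$.*

We assume no moment, centering, or symmetry. On the other hand, Yang et al. (2025) allow the noise law to depend on the action. We will see that this would force linear regret when the moment bound is unknown.

An algorithm is *universally safe* if, on every instance satisfying Assumptions 1 and 2, all its actions lie in $\mathcal X$ with probability at least $15/16$.

### Smoothness of a Noise Law

Let $h_P(v)$ be the Hellinger distance between $P$ and its translate by $v$. We say that $P$ has *index* $a\in(0,2]$ if, for some $A\ge2$,

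$$A^{-1}v^a\le h_P^2(v)\le Av^a\qquad(0<v\le1).\tag{1}$$

We call $P$ *tame* if it is the sum of a compactly supported measure and a measure whose density has finite Fisher information.

Gaussian, Student, and Cauchy laws have finite Fisher information, so they are tame with index $2$. For $0<a<2$ and any tail exponent $s>0$, the density proportional to $z^{a-1}(1+z)^{-a-s}$ on $z>0$ is tame with index $a$. Indeed, $[0,2v]$ contributes $\Theta(v^a)$ to $h_P^2(v)$, and differentiating the square root of the density bounds the rest by $O(v^a)$. The case $a=1$ is a translated Pareto law.

For an arbitrary law $P$, we define:

- $f_r=P*\phi_r$ and the smoothed Fisher information $I(r)=\int (f_r')^2/f_r$;
- $M(r)$, the least $M\ge1$ such that $[-M,M]$ carries at least half of this integral;
- $\rho$, the least number at least $1$ with $P([-\rho,\rho])\ge1/2$.

If $\omega\sim P$, then $(f_r'/f_r)(z)=-\mathrm E[Z\mid\omega+rZ=z]/r$. Jensen's inequality gives $I(r)\le r^{-2}$ and

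$$\int_{|z|>M}\frac{(f_r')^2}{f_r}\le\frac{\mathrm E[Z^2\mathbf 1_{|\omega+rZ|>M}]}{r^2}\le\frac{\mathbb P(|\omega|>M/2)}{r^2}+\frac{12}{M^2}.\tag{2}$$

## Main Results

### Our Algorithm Based on Learned Scores

Algorithm 1, **S**afe **O**GD with **L**earned **S**cores (SOLS), maintains an estimate $\hat\theta$ with accuracy $u$ and repeatedly attempts to halve $u$. For a sufficiently large absolute constant $C_0$, set

$$\ell=\lceil C_0\log(2\kappa dmT/\delta)\rceil,\qquad \bar u=600\sqrt\ell\,u,\qquad \Delta=\frac{u}{\kappa\sqrt d}.$$

**Learning.** After $N$ rounds of OGD, the algorithm builds a library $\Psi_i$ of pairs $(r,\psi)$ for each constraint $i$. For each dyadic $r\in[\bar u,1]$, it computes from these rounds

$$\hat\xi(z)=\Big(\frac1N\sum_t\phi_r\big(z-y_t(i)+\hat\theta_i^\top x_t\big)\Big)^{1/2}.$$

With $w=0.08\,r/\sqrt\ell$, it includes the pairs $(r,\psi)$ given by

$$\psi(z)=\mathbf 1_{|z|\le2^k}\,\frac{\hat\xi(z-w)-\hat\xi(z+w)}{\hat\xi(z-w)+\hat\xi(z+w)},\qquad k=0,\dots,\ell.\tag{3}$$

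It also includes the *clipping pairs*, which have $r=u$ and $\psi(z)=\max\{-1,\min\{1,2^{-k}z\}\}$ for $k=0,\dots,\ell$.

**Testing.** Let $Y_1,\dots,Y_n$ be observations of constraint $i$ at $e_j/\kappa$, and let $Y_1',\dots,Y_n'$ be observations at the baseline. Draw independent standard normals $Z_s,Z_s'$. A pair $(r,\psi)$ *rejects* a number $\alpha$ if

$$\Big|\sum_{s=1}^nD_s\Big|>\Big(2\ell\sum_{s=1}^nD_s^2\Big)^{1/2},\qquad D_s=\psi(Y_s-\alpha+rZ_s)-\psi(Y_s'+rZ_s').\tag{4}$$

Let $S_{ij}$ consist of the grid points $\hat\theta_i(j)/\kappa+k\Delta/(4n)$, for integers $|k|\le4n$, that no pair in $\Psi_i$ rejects.

> **Algorithm 1: SOLS**
>
> **Input:** $\kappa,T,\delta$. **Initialization:** $\hat\theta=0$, $u=\kappa\sqrt d$, $n=1$.
>
> Repeat the following *attempt* until round $T$.
>
> 1. Restart OGD at $0$ and run it for $N=\lceil n/u\rceil$ rounds, with $s$-th step size $2/\sqrt s$, on
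> $$\hat{\mathcal X}=\{x:\|x\|\le1,\ \hat\theta_i^\top x+u\|x\|\le1\text{ for all }i\}.$$
> 2. Build $\Psi_1,\dots,\Psi_m$.
> 3. For each $j$, play $e_j/\kappa$ and $0$ for $n$ rounds each. Compute the sets $S_{ij}$.
> 4. If every $S_{ij}$ is nonempty with diameter at most $\Delta/4$, the attempt *succeeds*: set $\hat\theta_i(j)=\kappa\min S_{ij}$, halve $u$, and set $n=1$. Otherwise double $n$.

The cost of reaching accuracy $u\le1$ under a law $P$ is described by

$$\Phi_P(u)=\min\left\{\frac{\rho^2}{u^2},\ \min_{\text{dyadic }r\in[u,1]}\left[\frac1{u^2I(r)}+\frac{uM(r)}{r^3I(r)}\right]\right\}.$$

For $u>1$, put $\Phi_P(u)=\rho^2$. Note that $\Phi_P\ge1$. The two terms in brackets pay for the position and the shape, respectively.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, all actions of SOLS are safe and*

$$R(T)=O\Big(\ell\sqrt T+\ell^3\kappa^2d^2\max_i\sup_{u>0}\min\{Tu,\Phi_{P_i}(u)\}\Big).$$

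**Remark.** The first entry of $\Phi_P$ gives $\tilde O(T^{2/3})$ for every fixed law. For i.i.d. noise, this already improves on $T^{c_\epsilon}$ for all $\epsilon<1$. The learned scores give the faster rates below.

### The Optimal Regret for a Given Law

The lower bounds hold for any $\theta$ satisfying Assumption 1 that has a *relevant* constraint $i$. This means that $\|\theta_i\|\le\kappa/2$ and $\theta_i^\top x=1$ for some $x\in\mathcal X$. In these bounds, $\omega_t(i)$ is independent of the other noise coordinates. In Theorems 2 and 3, constants may depend on $d$, $\kappa$, and the law or class, and $\tilde O$ hides powers of $\ell$.

**Theorem 2.** *Let $0<a\le2$.*

*(i) If every $P_i$ is tame with index at most $a$, then SOLS has $R(T)=\tilde O(\sqrt T+T^{a/(1+a)})$ with probability at least $1-\delta$.*

*(ii) If a relevant constraint has noise of index $a$, then every universally safe algorithm has $R(T)=\Omega(\sqrt T+T^{a/(1+a)})$ with constant probability on some sequence of linear losses.*

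**Remark.** Part (ii) applies even to algorithms designed for this particular $\theta$ and law. Such an algorithm can also match it without tameness: add to the library the functions (3), with $\sqrt{f_r}$ in place of $\hat\xi$ and no indicator. The proof of Theorem 1 then holds without the shape term. Thus the optimal exponent at any given law of index $a$ does not depend on its tails.

### The Price of Heavy Tails

Tails do matter when one algorithm must serve many laws. Let $\mathcal P(a,p,A)$ be the class of laws satisfying (1) and $\mathrm E|\omega|^p\le A$. The moment condition of Yang et al. (2025) corresponds to $p=1+\epsilon$.

**Theorem 3.** *Let $0<a<2$, $p>0$, and*

$$\beta=\frac{a(3p+2)}{3(ap+a+p)}.$$

*(i) If every $P_i$ lies in $\mathcal P(a,p,A)$, then SOLS has $R(T)=\tilde O(\sqrt T+T^\beta)$ with probability at least $1-\delta$.*

*(ii) Let $A$ be sufficiently large in terms of $a$ and $p$, and let constraint $i$ be relevant. For every $T$ and every universally safe algorithm, there are a symmetric $P_i\in\mathcal P(a,p,A)$ and linear losses for which $R(T)=\Omega(\sqrt T+T^\beta)$ with constant probability.*

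**Remark.** As $p$ decreases from $\infty$ to $0$, the exponent $\beta$ increases from $a/(1+a)$ to $2/3$. SOLS is given none of $a$, $p$, and $A$.

## Analysis

Below, $C$ denotes a sufficiently large constant whose value may change.

### Proof of Theorem 1

Call the state *valid* if $|\hat\theta_i(j)-\theta_i(j)|\le u/\sqrt d$ for all $i,j$. The initial state is valid. Consider an attempt that starts in a valid state and fits within the horizon, so that $n,N\le T$. Fix a constraint $i$ and write $P=P_i$.

For a pair $(r,\psi)$, let $V\sim f_r$ and $F(v)=\mathrm E\psi(V+v)$. Call the pair *$(\lambda,\nu)$-sensitive* if

$$F'(v)\ge\lambda\quad\text{and}\quad \mathrm E\psi(V+v)^2\le\nu\qquad\text{for all }|v|\le2u.$$

The first lemma shows that the tests are reliable whatever the library contains.

**Lemma 1.** *Fix $j$, put $\alpha^*=\theta_i(j)/\kappa$, and condition on the history before step 3.*

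*(a) Any pair rejects the grid point $\alpha^\circ$ nearest to $\alpha^*$ with probability at most $3e^{-\ell/2}$.*

*(b) If a pair is $(\lambda,\nu)$-sensitive and $n\ge C\ell\big(\nu/(\lambda\Delta)^2+1/(\lambda\Delta)\big)$, then it rejects any given grid point with $|\alpha-\alpha^*|>\Delta/8$ with probability at least $1-3e^{-\ell}$.*

*Proof.* At $\alpha=\alpha^*$, the $D_s$ are independent and symmetric. Conditioning on their absolute values, Hoeffding's inequality bounds the rejection probability by $2e^{-\ell}$.

Validity gives $|\alpha^\circ-\alpha^*|\le\Delta/(8n)\le r/\sqrt n$. Replacing $\alpha^*$ by $\alpha^\circ$ therefore amounts to shifting each $Z_s$ by at most $n^{-1/2}$. The likelihood ratio of this shift has second moment at most $e$, so Cauchy–Schwarz proves (a).

For (b), note that $|\alpha-\alpha^*|\le2\Delta\le2u$. Hence $|\mathrm ED_s|\ge\lambda\Delta/8$, $\mathrm ED_s^2\le4\nu$, and $|D_s|\le2$. By Bernstein's inequality, with probability at least $1-3e^{-\ell}$,

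$$\Big|\sum_sD_s\Big|\ge\frac{n\lambda\Delta}8-O(\sqrt{n\nu\ell}+\ell),\qquad\sum_sD_s^2=O(n\nu+\ell).$$

These bounds imply (4). ∎

The next lemma limits how quickly the smoothed shape can vary.

**Lemma 2.** *For any law $P$ and $\xi=\sqrt{f_r}$,*

$$\|\xi''\|^2\le\frac2{r^2}\log\Big(\frac2{r^2I(r)}\Big)\|\xi'\|^2.$$

*Proof.* Put $J(t)=I(\sqrt t)$, $f=f_r$, and $Q=\int(f')^4/f^3$. Equations (6), (10), and (12) of Cheng and Geng (2015) give

$$\int\frac{(f')^2f''}{f^2}=\frac23Q,\qquad -J'(r^2)=\int\frac{(f'')^2}f-\frac13Q.$$

Expanding $\xi''$ therefore yields

$$4\|\xi''\|^2=\int\frac{(f'')^2}f-\frac5{12}Q\le-J'(r^2),\qquad 4\|\xi'\|^2=J(r^2).$$

In one dimension, $\log J$ is convex (Ledoux, Nair, and Wang 2021). Hence $-J'(t)/J(t)\le(2/t)\log(J(t/2)/J(t))$. Finally, $J(t/2)\le2/t$. ∎

We can now show that the residuals of OGD produce a sensitive pair.

**Lemma 3.** *Let $r\in[\bar u,1]$ be dyadic, and suppose $N\ge C\ell^2M(r)/(r^3I(r))$. With probability at least $1-2N^2e^{-\ell}$, one of the pairs (3) is $(wI(r)/8,\ w^2I(r)/2)$-sensitive.*

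*Proof.* Write $M=M(r)$, $\xi=\sqrt{f_r}$, $\sigma=\|\xi'\|=\sqrt{I(r)}/2$, and $u_r=w/48\ge u$. In this proof, subscripts on $\xi$ and $\hat\xi$ denote translation: $\xi_v(z)=\xi(z-v)$.

Since $N\le T$ and $r^2I(r)\le1$, the hypothesis implies $M\le T$ and $r^2I(r)\ge1/T$. Lemma 2 then gives

$$u_r\|\xi''\|\le\frac{r}{600\sqrt\ell}\cdot\frac{\sqrt{2\ell}}r\,\sigma\le\frac\sigma{400}.\tag{5}$$

*Step 1: estimating $\xi$.* The residual in round $t$ is $\omega_t(i)+o_t$, where $|o_t|\le u$ and $o_t$ is determined before $\omega_t$. Let $\bar f=N^{-1}\sum_tf_r(\cdot-o_t)$. Convexity of $H^2$ gives $\|\sqrt{\bar f}-\xi\|\le u\sigma$.

Fix $z$, and set $S=\sqrt{2\pi}\,rN\hat\xi(z)^2$ and $\bar S=\sqrt{2\pi}\,rN\bar f(z)$. Then $S$ is a sum of $N$ variables in $[0,1]$, and $\bar S$ is the sum of their conditional means. Freedman's inequality, with a union bound over $\lceil\bar S\rceil\in\{1,\dots,N\}$, gives

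$$|S-\bar S|\le\sqrt{2\lceil\bar S\rceil\ell}+\ell$$

except with probability $2Ne^{-\ell}$. Considering $\bar S\ge\ell$ and $\bar S<\ell$ separately, this implies $(\sqrt S-\sqrt{\bar S})^2\le9\ell$.

This square never exceeds $N$, so its expected excess over $9\ell$ is at most $2N^2e^{-\ell}$. By Markov's inequality, its average over $z\in[-5M,5M]$ is at most $10\ell$, except with probability $2N^2e^{-\ell}$. On this event,

$$\|\hat\xi-\xi\|_{[-5M,5M]}\le\sqrt{\frac{40M\ell}{rN}}+u\sigma\le2u_r\sigma.\tag{6}$$

*Step 2: sensitivity.* Choose $k\le\ell$ with $2M\le2^k<4M$, and let $W=[-2^k,2^k]$. Fix $|v|\le2u$. On $W$, definition (3) gives $2\psi\xi_v=-2w\xi_v'+\zeta$, where

$$\zeta=(\hat\xi_w-\hat\xi_{-w}+2w\xi_v')+\psi\cdot(2\xi_v-\hat\xi_w-\hat\xi_{-w}).$$

Taylor's formula in $L^2$ bounds both $\|\xi_w-\xi_{-w}+2w\xi'\|$ and $\|\xi_w+\xi_{-w}-2\xi\|$ by $w^2\|\xi''\|$. Also, $\|\xi_v-\xi\|\le2u_r\sigma$ and $\|\xi_v'-\xi'\|\le2u_r\|\xi''\|$. Using $|\psi|\le1$, (5), and (6), we obtain

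$$\|\zeta\|_W\le12u_r\sigma+(2w^2+4wu_r)\|\xi''\|\le w\sigma/2.$$

The definition of $M$ gives $\|\xi_v'\|_W^2\ge\sigma^2/2$. Therefore

$$F'(v)=-\int_W2\psi\xi_v\xi_v'\ge2w\|\xi_v'\|_W^2-\sigma\|\zeta\|_W\ge w\sigma^2/2,$$

$$\mathrm E\psi(V+v)^2=\|\psi\xi_v\|_W^2\le(5w\sigma/4)^2\le2w^2\sigma^2.\qquad∎$$

There are at most $T$ attempts. Each completed attempt has $O(\ell^2)$ pairs per constraint and $O(T)$ grid points per entry of $\theta$. For large $C_0$, a union bound shows that, with probability at least $1-\delta$, the conclusions of Lemmas 1 and 3 hold in every completed attempt that starts in a valid state. We work on this event.

**Safety.** The point $\alpha^\circ$ always survives. After a success, every survivor is within $\Delta/4+\Delta/8<\Delta/2$ of $\alpha^*$, so validity is preserved. Validity implies $\hat{\mathcal X}\subseteq\mathcal X$. The actions in step 3 are safe because $\|\theta_i\|\le\kappa$.

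**Length of a stage.** A *stage* consists of all attempts with the same $u$. We claim that a completed attempt succeeds whenever

$$n\ge n^*:=C\ell^2\kappa^2d\,\max_i\Phi_{P_i}(\bar u).$$

It suffices to find, for each $i$, a pair to which Lemma 1(b) applies.

Suppose the minimum defining $\Phi_{P_i}(\bar u)$ is attained at a bandwidth $r$. The shape term and $N\ge n/u$ give the hypothesis of Lemma 3. Since $w\ge\Delta$, the resulting pair needs only $n\ge C\ell/(\Delta^2I(r))$, which the position term supplies.

Otherwise, $n\ge C\ell\kappa^2d(1+\rho/u)^2$. Choose $k$ with $\rho+3u\le2^k<2(\rho+3u)$. Since $n\le T$, we have $k\le\ell$. This clipping pair is $(2^{-k}/4,1)$-sensitive, because $|\omega|\le\rho$ and $|Z|<1$ hold together with probability at least $1/4$. Lemma 1(b) again applies, proving the claim.

**Regret.** Let $x^*$ be the comparator. Validity gives $x^*/(1+2u)\in\hat{\mathcal X}$. Over its first $N'$ rounds, OGD has regret at most $3\sqrt{N'}$ on $\hat{\mathcal X}$ for every loss sequence (Hazan 2016, Theorem 3.1). Its regret against $x^*$ is thus at most $3\sqrt{N'}+2uN'$. If step 3 is reached, it costs at most $4dn\le4duN$.

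Completing an attempt requires $1/u\le T$ and $n\le T$. Hence there are $O(\ell)$ stages, each with $O(\ell)$ attempts, and the square-root terms total $O(\ell\sqrt T)$.

The remaining cost of a stage is at most $6dTu$. It is also $O(dn^*)$, because the values of $n$ sum to at most $4n^*$ and $uN\le n+\kappa\sqrt d$. Summing over the stages and using $u\le\bar u$ proves the theorem. ∎

### Proof of Theorem 2

**Upper bound.** For index $2$, the first entry of $\Phi_P$ suffices. Let $P$ satisfy (1) with $a<2$. Convexity gives $H^2(P,f_r)\le\mathrm Eh_P^2(rZ)\le Ar^a$. Put $K=(3A)^{2/a}$. For $r\le1/K$, the triangle inequality yields

$$3\sqrt A\,r^{a/2}\le h_P(Kr)\le2\sqrt A\,r^{a/2}+Kr\sqrt{I(r)}/2.$$

Consequently,

$$I(r)\ge4AK^{-2}r^{a-2}\qquad(r\le1/K).\tag{7}$$

Now decompose the tame law $P$ into its two parts. The integrand $(f')^2/f$ is subadditive in $f$, and convolution does not increase Fisher information. Applying (2) to the compactly supported part shows that the information outside a fixed interval is bounded uniformly in $r$. By (7), $M(r)=O(1)$ for small $r$.

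Taking $r\in[u,2u)$ gives $\Phi_P(u)=O(u^{-a})$ for small $u$, while $\Phi_P$ is bounded elsewhere. Theorem 1 proves (i).

**Lower bound.** The $\sqrt T$ term is classical. With $c_t(x)=\pm x(1)$ and independent fair signs, we have $\mathrm ER(T)=\Omega(\sqrt T/\kappa)$ and $\mathrm ER(T)^2\le4T$, so the Paley–Zygmund inequality applies. For the other term we use a standard sequential Hellinger bound.

**Lemma 4.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence. Let $\eta_t$ be the squared Hellinger distance between their conditional laws for entry $t$, given the earlier entries. If $\mathrm E_{\mathbb P}\sum_t\eta_t\le2^{-9}$, then $\mathbb P(E)\le\mathbb Q(E)+1/4$ for every event $E$.*

*Proof.* Stop just before the first entry $t$ with $\sum_{s\le t}\eta_s>2^{-6}$. Under $\mathbb P$, this happens with probability at most $1/8$. Each step has Hellinger affinity $1-\eta_t/2$. Backward induction, using $(1-x)(1-y)\ge1-x-y$, shows that the stopped laws have affinity at least $1-2^{-7}$. Their total variation distance is therefore at most $1/8$. ∎

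Let $i$ be the relevant constraint and use the fixed loss $c_t(x)=-\theta_i^\top x/\kappa$. Relevance implies $\kappa\ge2$, so a safe action incurs regret

$$g_t=(1-\theta_i^\top x_t)/\kappa\in[0,1].$$

Fix $v\in(0,1]$ and $0<R_0\le Tv/(4\kappa^2)$. Define an alternative instance, with the same losses, by

$$\theta_i'=(1+v/\kappa)\theta_i,\qquad\omega_t'(i)=\omega_t(i)+(v/\kappa)(8TJ_t-1),\tag{8}$$

where the $J_t$ are independent Bernoulli variables of mean $1/(8T)$. This instance satisfies both assumptions. Its safe set $\mathcal X'$ lies in $\mathcal X$, and every action in $\mathcal X'$ has $g_t\ge v/(2\kappa^2)$.

Let $\mathbb P$ describe the original instance, and let $\mathbb Q$ describe the alternative with every $J_t$ set to zero. Under $\mathbb Q$, the observation of constraint $i$ is

$$y_t(i)=\theta_i^\top x_t+\omega_t(i)-vg_t.$$

Thus the two instances differ only in proportion to the regret being paid.

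Let $\tau$ be the first round in which $x_\tau\notin\mathcal X'$ or $\sum_{t\le\tau}g_t>R_0$. The choice of $R_0$ ensures $\tau\le T$. End the transcript at $x_\tau$, and put $v_t=vg_t\mathbf 1_{t<\tau}$. Each $v_t$ is determined before $\omega_t$, and

$$0\le v_t\le v,\qquad\sum_tv_t\le vR_0.\tag{9}$$

For $E=\{x_\tau\notin\mathcal X'\}$, safety in the alternative gives $\mathbb Q(E)\le1/16+1/8$. If the transcript satisfies the hypothesis of Lemma 4, then $\mathbb P(E)\le7/16$. Outside $E$, every safe run has regret exceeding $R_0$. Hence

$$\mathrm E_{\mathbb P}\sum_t\eta_t\le2^{-9}\quad\Longrightarrow\quad\mathbb P(R(T)>R_0)\ge1/2.\tag{10}$$

Only $a\ge1$ remains to be treated. In that case, (1) and (9) give $\sum_t\eta_t\le A\sum_tv_t^a\le Av^aR_0$. Taking $v=T^{-1/(1+a)}$ and $R_0=Tv/C$ proves (ii). ∎

### Proof of Theorem 3

Put $\mu=a/p$, so that $\beta=\frac{3a+2\mu}{3(1+a+\mu)}$.

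**Upper bound.** Markov's inequality, (2), and (7) give $\rho=O(1)$ and $M(r)=O(r^{-\mu})$ for small $r$, uniformly over the class. For small $u$, let $r$ be the least dyadic number with $r\ge u^{3/(3+\mu)}$. Then

$$\Phi_P(u)=O\big(r^{2-a}u^{-2}+ur^{-1-a-\mu}\big)=O\big(u^{-(3a+2\mu)/(3+\mu)}\big).$$

Balancing this against $Tu$ in Theorem 1 proves (i).

**Lower bound.** The $\sqrt T$ bound holds under every law, so assume $\beta>1/2$. This is equivalent to $3a+\mu>3$, and allows us to fix $\chi$ with

$$\max\{0,2-2a\}<\chi<\mu.$$

*Construction.* Let $r_*=2^{-k_0}$ be the largest dyadic number at most $T^{-1/(1+a+\mu)}$. For each level $k\ge0$, set

$$r_k=2^{-k},\qquad \bar r_k=\max\{r_k,r_*\},\qquad q_k=(1-2^{-a})r_k^a.$$

Level $k$ has $K_k$ cells of length $12\bar r_k$, where

$$K_k=1\quad(k<k_0),\qquad K_k=\lceil r_*^{-1-\mu}2^{\chi(k-k_0)}\rceil\quad(k\ge k_0).$$

Lay the cells consecutively along $[0,\infty)$ in order of level, and denote their midpoints by $z_{kj}$.

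For $k\ge k_0$, draw independent offsets $U_{kj}$ from the density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. For $k<k_0$, put $U_{kj}=0$. Given the offsets, let $P_U$ be the law of

$$\pm\,(z_{kj}+r_*U_{kj}+r_kB).$$

Here the sign is fair, cell $(k,j)$ has probability $q_k/K_k$, and $B$ has the same $\cos^2$ density, all independently.

*Every $P_U$ belongs to the class.* By convexity,

$$h_{P_U}^2(v)\le\sum_kq_k\min\{2,\pi^2v^2/(4r_k^2)\}=O(v^a).$$

Given $v\in(0,1]$, choose $k$ with $2r_k\le v<4r_k$. Translation by $v$ moves each level-$k$ bump off its own support but keeps it inside its cell. Thus $h_{P_U}^2(v)\ge q_k=\Omega(v^a)$.

Levels below $k_0$ lie in $[-24,24]$. Level $k\ge k_0$ lies within distance $O(r_*^{-\mu}2^{\chi(k-k_0)})$ of the origin. Since $\chi p<a$,

$$\mathrm E|\omega|^p=O\Big(1+\sum_{k\ge k_0}2^{(\chi p-a)(k-k_0)}\Big)=O(1).$$

These constants depend only on $a$ and $p$.

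*Information in the transcript.* Apply the construction (8) to $P_U$ and average over $U$. Safety holds for every $U$, so (10) remains true for the averaged laws.

We enlarge the transcript. After $x_t$ and before $y_t$, record the sign and cell of $\omega_t(i)$, and call its level $k_t$. On the first visit to a cell of level at least $k_0$, also record $B$. These entries have the same conditional laws under $\mathbb P$ and $\mathbb Q$. For the entry $y_t$ with $t<\tau$, there are three cases.

1. If $k_t<k_0$, the two conditional laws are translates of $r_{k_t}B$ that differ by $v_t$. Thus $\eta_t\le Cv_t^2/r_{k_t}^2$.
2. On the first visit to a cell with $k_t\ge k_0$, its offset is independent of the past. Thus $\eta_t\le Cv_t^2/r_*^2$.
3. On a later visit, the record of the first visit $s$ determines $r_*U_{kj}$ under each hypothesis, and the two values differ by $v_s$. The conditional laws differ by a translation of at most $v_t+v_s$. Thus $\eta_t\le C(v_t^2+v_s^2)/r_{k_t}^2$.

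Write $s\sim t$ if the distinct rounds $s,t\le T$ draw the same cell of level at least $k_0$. Then

$$\sum_t\eta_t\le C\sum_t\frac{v_t^2}{\bar r_{k_t}^2}+C\sum_t\sum_{s\sim t}\frac{v_t^2}{r_{k_t}^2}.\tag{11}$$

By (9), $\sum_tv_t^2\le v^2R_0$ surely. Moreover, the cells drawn from round $t$ onward are independent of $v_t$ and the past. The first sum in (11) therefore has expectation at most

$$v^2R_0\sum_kq_k/\bar r_k^2=O(v^2R_0r_*^{a-2}).$$

In the double sum, the terms with $s>t$ have expectation at most $v^2R_0\Lambda$, where

$$\Lambda=T\sum_{k\ge k_0}\frac{q_k^2}{K_kr_k^2}.$$

For the terms with $s<t$, first average over the cell drawn in round $t$. The resulting sum is at most

$$v^2R_0\sum_{s\le T}\mathbf 1_{k_s\ge k_0}\frac{q_{k_s}}{K_{k_s}r_{k_s}^2},$$

whose expectation is again $v^2R_0\Lambda$. Since $2a-2+\chi>0$,

$$\Lambda=O(Tr_*^{2a-1+\mu})=O(r_*^{a-2}).$$

We conclude that $\mathrm E_{\mathbb P}\sum_t\eta_t=O(v^2R_0r_*^{a-2})$. Choose $v=(Tr_*^{a-2})^{-1/3}$ and $R_0=Tv/C$. By (10), with probability at least $1/2$ the regret exceeds

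$$R_0=\Omega\big(T^{2/3}r_*^{(2-a)/3}\big)=\Omega(T^\beta).$$

This holds on average over $U$, and hence for some $U$. ∎

**Remark.** The perturbation in (8) has mean zero, and its $L^{1+\epsilon}$ norm is at most $v(8T)^{\epsilon/(1+\epsilon)}$. Suppose the true noise is centered, and the player needs to be safe only under centered i.i.d. laws obeying a known $L^{1+\epsilon}$ bound that exceeds the true norm by $1$. Capping $v$ at $(8T)^{-\epsilon/(1+\epsilon)}$ shows that both lower bounds persist, capped at $T^{1/(1+\epsilon)}$. For $\epsilon\le1/2$, this knowledge therefore improves none of our exponents.

If the noise law may depend on the action, multiply the perturbation by $\theta_i^\top x_t$. Then $\mathbb Q=\mathbb P$, and $v=1$ gives linear regret when no moment bound is known.

## Conclusion and Future Work

For SOCO with unknown i.i.d. noise, the optimal regret at a given law is determined by its Hellinger index. Heavy tails raise the cost of learning that law, and Theorem 3 gives the resulting exponent exactly. Our bounds are tight in $T$ up to logarithmic factors, but we have not optimized their dependence on $d$ and $\kappa$. For laws whose Hellinger distance does not follow a power law, Theorem 1 still applies, and a matching characterization remains open.
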